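# Learning-Rate Schedules and the Critical Coupling of Coupled Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In coupled gradient descent, two parameter blocks descend their own objectives with their own learning rates. Near an equilibrium, each block moves toward a linear best response to the other. If the best-response matrices $R,S$ satisfy $g=\sqrt{\|R\|\|S\|}<1$, the iteration is stable for all constant learning rates up to the inverse curvature. We ask what happens when the landscape stays fixed and only the learning rates vary. We show that a periodic schedule can cause divergence at arbitrarily small $g$, and we determine the critical coupling $g_c$ up to absolute constants:
$$\frac1{4L}\le g_c\le\frac{24}{L},\qquad L=2+\log\min\{d,\ 1+\log_2\kappa,\ 1+\log_2Q\}.$$
Here $d$ bounds the ranks of $R$ and $S$, $\kappa$ bounds the condition numbers of the blocks, and $Q$ is the factor by which each learning rate may vary. For block-triangular systems with $m$ levels and $Q=\infty$, the worst transient that a schedule can produce is $\Theta(L)^{m-1}$ times the product of the best-response norms. The upper bounds on amplification use a norm on trajectories that interpolates between amplitude and path length. The lower bounds use schedules that perform triangular truncation of the coupling matrix.

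**Keywords:** coupled gradient descent, learning-rate schedules, critical coupling, transient amplification, small-gain theorem, 2-variation, triangular truncation

## 1. Introduction

Bilevel optimization, two-time-scale learning and gradient play in games all give each parameter block its own learning rate. With rates $\alpha_t,\beta_t$, the error $z_t=(x_t,y_t)$ near an equilibrium obeys
$$z_{t+1}=J_tz_t,\qquad J_t=\begin{bmatrix}A_t&B_t\\ C_t&D_t\end{bmatrix}=\begin{bmatrix}I-\alpha_tH_x&\alpha_tH_xS\\ \beta_tH_yR&I-\beta_tH_y\end{bmatrix}.\tag{1}$$
The matrices $H_x,H_y$ are the blocks' own Hessians, and $Sy$ and $Rx$ are their best responses.

Ariq (2026) studies a critical coupling threshold for constant Jacobians. Separately, that paper considers time-varying triangular Jacobians and names learning-rate schedules as one source of the variation. Putting the two topics together raises a question: *what is the critical coupling when nothing varies except the learning rates?*

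**Why this matters in high dimension.** For scalar blocks the answer is $|RS|=1$. Each step replaces a block by a convex combination of itself and its best response, so a weighted maximum norm never increases. In higher dimension, one step moves different Hessian eigendirections by different fractions, and this argument fails. We show that its conclusion fails too, but very slowly. The loss is logarithmic in the dimension, and doubly logarithmic in the condition number and in the range of the schedule.

**Contributions.**

1. A gain bound for one gradient block that holds for every schedule (Theorem 4).
2. The worst-case amplification of a triangular system, up to a constant factor per level (Theorem 5).
3. The critical coupling up to absolute constants, jointly in rank, conditioning and schedule range (Theorem 7). This is the main result.
4. A finite-horizon bound with geometric decay below half the guaranteed threshold (Theorem 9).

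**Technical overview.** Each block is a linear filter from its target trajectory to its own trajectory. Let $N$ be the minimum that appears in $L$. Measured by amplitude or by path length, or by suitable $\ell^r$ versions of these, the filter has gain $O(\sqrt N)$. The 2-variation of its output, however, is at most twice the geometric mean of these two measurements of its input. We cut the output into $O(\log N)$ amplitude scales and apply this fact at each scale. The result is a norm in which the gain is $4L$, and this bound can be iterated around a feedback loop.

For the lower bounds, one block makes longer and longer moves, so its eigendirections are erased one at a time. The other makes shorter and shorter moves, so its eigendirections freeze one at a time. The second block then receives only a triangular part of the coupling matrix. That part can be larger than the whole matrix by a logarithmic factor.

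## 2. Preliminaries

Vectors carry the Euclidean norm, matrices carry the spectral norm, and $\rho$ is the spectral radius. Logarithms without a subscript are natural.

A *path* is a finite sequence of vectors $w=(w_0,\dots,w_T)$. We always put $w_{-1}=0$ and $\Delta w_t=w_t-w_{t-1}$. For $2\le r\le\infty$, let $r'$ be the conjugate exponent, and let $\|w\|_r$ be the $\ell^r$ norm of the sequence $(\|w_t\|)_{t=0}^T$.

**Definition 1 (2-variation)** $V(w)^2=\max\sum_i\|w_{t_i}-w_{t_{i-1}}\|^2$, where the maximum is over all $-1\le t_0<t_1<\dots\le T$.

**Definition 2 (Path norm)** Given $r$, put
$$[w]=\big(\|w\|_r\,\|\Delta w\|_{r'}\big)^{1/2},\qquad \|w\|_*=\inf\Big\{\sum_i[w^i]:\ w=\sum_iw^i\ \text{(a finite sum)}\Big\}.$$

Both $V$ and $\|\cdot\|_*$ are homogeneous and subadditive. Applying a fixed matrix $U$ to a path multiplies either one by at most $\|U\|$.

**Related work.** The stability condition $\|B\|\|C\|<(1-\rho(A))(1-\rho(D))$ of Ariq (2026, Theorem 10) reads here as $\|H_xS\|\|H_yR\|<\lambda_{\min}(H_x)\lambda_{\min}(H_y)$. Uniformly over instances, it covers $g<1/\kappa$. The time-varying estimate in that paper (Proposition 23) can grow exponentially with the horizon. Ariq and Wiest (2026) use the identity $C=(I-D)R$ to bound the amplification of a triangular system by $1+\|R\|$, for constant rates and an isotropic leader. Chasnov et al. (2020) study robustness to a fixed ratio of rates in scalar games, and Sharma (2025) gives small-gain certificates for games in weighted metrics.

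Arbitrary update patterns are classical in asynchronous iteration (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989) and in two-stage methods (Frommer and Szyld, 1992). The guarantees there rest on maximum-norm contraction, entrywise structure, or sufficiently many inner steps. The closest quantitative result is that of Gupta et al. (2021): the worst path length of gradient descent on a quadratic has order $\min\{\sqrt d,\sqrt{\log\kappa}\}$. Estimates of that kind, inserted into the small-gain theorem (Zames, 1966), give stability for $g\lesssim N^{-1/2}$ (see Lemma 11). Theorem 7 improves this to order $1/\log N$ and shows that this order is optimal. We know of no earlier determination of the threshold.

The tools have classical sources. Definition 2 is a Lions–Peetre interpolation norm (Bergh and Löfström, 1976). Interpolation between bounded variation and boundedness is developed by Pisier and Xu (1987) and Mirek et al. (2020). Lemma 13 is in the spirit of the logarithmic interpolation lemma of Hadac et al. (2009). Lemma 12 uses adaptive partitions as in Birman and Solomyak (1967), and Lemma 11 uses a duality argument of Stein (1970). The logarithmic growth of triangular truncation, with the Hilbert matrix as witness, is in Kwapień and Pełczyński (1970).

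## 3. Problem Setup

Let $x\in\mathbb R^p$ and $y\in\mathbb R^q$ take simultaneous gradient steps on objectives $F$ and $G$. At an equilibrium, put
$$H_x=\nabla^2_{xx}F,\quad H_y=\nabla^2_{yy}G,\quad S=-H_x^{-1}\nabla^2_{xy}F,\quad R=-H_y^{-1}\nabla^2_{yx}G.$$
The linearization (1), which is exact for quadratics, becomes
$$x_{t+1}=x_t-\alpha_tH_x(x_t-Sy_t),\qquad y_{t+1}=y_t-\beta_tH_y(y_t-Rx_t).\tag{2}$$
The *coupling strength* $g=\sqrt{\|R\|\|S\|}$ is unchanged when either block or either objective is rescaled. Fix an integer $d\ge1$ and parameters $\kappa,Q\in[1,\infty]$.

**Assumption 3** *Each block has a symmetric positive definite Hessian $H$ with condition number at most $\kappa$, and its learning rates lie in $[0,1/\|H\|]$. Each best-response matrix has rank at most $d$. If $Q<\infty$, the rates of each block lie in an interval $[a,Qa]$ with $a>0$, where $a$ may depend on the block.*

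One can always take $d=\min\{p,q\}$. Write
$$N_0=\min\{d,1+\log_2\kappa\},\qquad N=\min\{N_0,1+\log_2Q\},$$
$$L_0=2+\log N_0,\qquad L=2+\log N.$$
In Definition 2 we use $r=\infty$ if $N=N_0$, and $r=2N$ otherwise.

## 4. Core Theory: One Block and Block-Triangular Systems

Consider a single block that follows a target path $w$:
$$x_{t+1}=x_t-\alpha_tH(x_t-w_t).\tag{3}$$

**Theorem 4 (Gain of one block)** *Let $H$ and $(\alpha_t)$ satisfy Assumption 3. Let $w$ take values in a subspace of dimension at most $d$, and let $U$ have rank at most $d$. At every horizon $T$,*
$$\|Ux\|_*\le4L\|U\|\big(c_0\|x_0\|+\|w\|_*\big),\tag{4}$$
$$\|x\|_\infty\le\|x_0\|+2\|w\|_*,\qquad V(x)\le2\|x_0\|+2\|w\|_*.\tag{5}$$
*If $r=\infty$, then $c_0=1$. Otherwise $c_0$ depends on $H$, $r$ and $\inf_t\alpha_t$, but not on $T$.*

The proof is in Appendix A. Since the same norm appears on both sides of (4), the bound can be chained.

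An *$m$-level cascade* consists of blocks $x^1,\dots,x^m$ of the form (3), each with its own Hessian and schedule. Block $1$ has target $0$, and block $k\ge2$ has target $R_kx^{k-1}$. The case $m=2$ is (2) with $S=0$.

Let $\Gamma_m(d,\kappa)$ be the supremum of $\|x_T^m\|$ over all horizons, cascades and schedules that satisfy Assumption 3 with $Q=\infty$. Here we require $\|R_k\|\le1$, $\|x_0^1\|=1$, and $x_0^k=0$ for $k\ge2$. The output is linear in each $R_k$, so general couplings contribute a further factor $\prod_k\|R_k\|$.

**Theorem 5 (Worst-case amplification)** *For all $m\ge2$, $d$ and $\kappa$,*
$$(L_0/24)^{m-1}\le\Gamma_m(d,\kappa)\le2\,(4L_0)^{m-1}.$$

**Remark 6** For two levels in unrestricted dimension, the worst amplification has order $\|R\|\log\log\kappa$. Thus the bound $1+\|R\|$ of Ariq and Wiest (2026) has no constant-factor extension to general leaders and arbitrary schedules.

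## 5. Beyond Block-Triangular Structure

Define the *critical coupling* $g_c(d,\kappa,Q)$ as the infimum of $g$ over all systems (2) and schedules that satisfy Assumption 3 and have an unbounded trajectory.

**Theorem 7 (Critical coupling under schedules)** *For all $d,\kappa,Q$,*
$$\frac1{4L}\le g_c(d,\kappa,Q)\le\min\Big\{1,\frac{24}L\Big\}.$$
*More precisely:*

*(a) If $g<1/(4L)$, every trajectory converges. The limit is $0$ if $\sum_t\alpha_t=\sum_t\beta_t=\infty$.*

*(b) The upper bound is witnessed by systems with $H_x=H_y$ and $R=S$. They diverge exponentially under a periodic schedule in which each rate takes at most two values, both positive.*

*(c) $g_c(2n,\infty,\infty)\le\pi/(1+\frac12+\dots+\frac1n)$. In particular, divergence with $g<1$ occurs for $p=q=26$.*

The next statement is a weighted form of the classical $\ell^2$ small-gain argument, included for comparison.

**Proposition 8 (Monotone ratios)** *Let Assumption 3 hold and let $g<1$. If the rates are positive and $\alpha_t/\beta_t$ is monotone, every trajectory is bounded. If the rates are positive and constant, then $\rho(J)<1$.*

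So in the examples of Theorem 7 with $g<1$, every individual Jacobian $J_t$ is stable. The divergence requires the ratio of the two rates to both rise and fall.

## 6. Finite-Horizon Error under Arbitrary Schedules

Call an integer interval $[a,b)$ an *epoch* if
$$\lambda_{\min}(H_x)\sum_{a\le t<b}\alpha_t\ge1\quad\text{and}\quad\lambda_{\min}(H_y)\sum_{a\le t<b}\beta_t\ge1.$$
Without coupling, an epoch shrinks the error by a factor of at least $e$. Let $\nu(T)$ be the largest number of consecutive epochs that start at $0$ and fit inside $[0,T)$.

**Theorem 9 (Finite-horizon error bound)** *Under Assumption 3, if $g\le1/(8L_0)$, then*
$$\|J_{T-1}\cdots J_0\|\le3\max\{1,\,8L_0\|R\|,\,8L_0\|S\|\}\;2^{-\lfloor\nu(T)/900\rfloor}.$$

For $S=0$ the hypothesis on $g$ holds automatically, and Theorem 5 shows that the prefactor has the right order.

## 7. Discussion

Destabilizing a weak coupling $g$ needs three things at once. The rank must be $\exp(\Omega(1/g))$. Both the condition number and the range of the schedule must be $\exp\exp(\Omega(1/g))$. By Theorem 7, sizes of this form also suffice.

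**More than two blocks.** Suppose each block has dimension at most $d$, and block $k$ has target $w^k=\sum_lR_{kl}x^l$. Then (4) gives $\|w^k\|_*\le c+4L\sum_l\|R_{kl}\|\|w^l\|_*$ with $c$ independent of $T$. All trajectories therefore converge whenever the nonnegative matrix $(\|R_{kl}\|)$ has spectral radius below $1/(4L)$. This is a Euclidean block version of the Chazan–Miranker condition, and Theorem 7 shows that a factor of order $L$ is necessary.

**Limitations.**

(i) *Fixed landscape.* The Hessians are constant and the rates are at most $1/\|H\|$. No global claim is made for nonquadratic objectives.

(ii) *Constants.* The bounds in Theorem 7 differ by a factor of up to $96$, which falls to about $4\pi$ for large $d$ when $\kappa=Q=\infty$. The criterion $g<1/(4L)$ overtakes the simpler $g<1/(2\sqrt N)$ only near $N=220$. The results identify the asymptotic law, and the unstable examples are far too ill-conditioned for floating-point experiments. None are reported.

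(iii) *Game structure.* The examples are general-sum. The threshold for zero-sum games is not determined here.

(iv) *Bounded schedules.* Theorems 5 and 9 use $L_0$. We have not proved their upper bounds with the smaller quantity $L$.

## Appendix A. Proof of Theorem 4: Gain of One Block

We use Lemmas 10–13, which are proved independently in Appendix F. Write the solution of (3) as $x=f+\mathcal Fw$. Here $f_t=\prod_{s<t}(I-\alpha_sH)x_0$, and $v=\mathcal Fw$ is defined by
$$v_0=0,\qquad v_{t+1}=(I-\alpha_tH)v_t+\alpha_tHw_t.\tag{6}$$

Each eigencoordinate of $f$ jumps from $0$ to its initial value and then moves monotonically toward $0$. Hence $\|f\|_\infty\le\|x_0\|$ and $V(f)\le\sqrt2\|x_0\|$. Lemma 10 gives $\|\mathcal Fw\|_\infty\le V(\mathcal Fw)\le2\|w\|_*$, and (5) follows.

For (4), assume $\|U\|=1$.

**Forced part.** Let $\Pi$ be the orthogonal projection onto the subspace that contains the values of $w$. Take any path $u$ with $[u]=1$, and put $v=\frac12U\mathcal F\Pi u$. Lemma 10 gives $V(v)\le1$. Lemma 11 gives
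$$\|v\|_r\le\sqrt N\|u\|_r,\qquad\|\Delta v\|_{r'}\le\sqrt N\|\Delta u\|_{r'},$$
so $[v]^2\le N$. By Lemma 13, $\|U\mathcal F\Pi u\|_*\le4L$. Apply this to each term of a decomposition of $w$, use $\Pi w=w$, and take the infimum. This gives $\|U\mathcal Fw\|_*\le4L\|w\|_*$.

**Free part.** Let $\|x_0\|=1$, and first let $r=\infty$. If $c$ is the path with $c_t=x_0$ for $t\ge0$, then $f=c-\mathcal Fc$. Lemma 11 gives $\|\Delta(Uf)\|_1\le1+2\sqrt N$. So $v=\frac12Uf$ has $V(v)\le1$ and $[v]^2\le(1+2\sqrt N)/4\le N$. By Lemma 13, $\|Uf\|_*\le4L$.

If $r<\infty$, then $Q<\infty$ and the rates are bounded below. So $f$ decays geometrically, and $\|Uf\|_*\le[f]$ is bounded independently of $T$. □

## Appendix B. Proof of Theorem 5: Worst-Case Amplification

Here $Q=\infty$, so $L=L_0$ and $c_0=1$.

**Upper bound.** Let $w^k$ be the target of block $k$. By (4), $\|w^2\|_*\le4L$, and $\|w^{k+1}\|_*\le4L\|w^k\|_*$ for $k\ge2$. By (5), $\|x_T^m\|\le2\|w^m\|_*\le2(4L)^{m-1}$.

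The lower bound takes five steps. Steps 1–4 allow feedback and finite $Q$, because Appendix C uses them again.

**Step 1: the coupling matrix.** Define the symmetric $n\times n$ matrix
$$W_{ij}=\frac1{\pi(i+j-n-\frac12)}.$$
Reversing its columns gives a section of the Toeplitz matrix with entries $1/(\pi(i-j+\frac12))$. These are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$. Hence $\|W\|\le1$.

Let $W_+$ keep the entries with $i+j>n$ and set the others to zero. It is also symmetric. Testing it on the constant unit vector gives
$$\|W_+\|\ge\frac1{\pi n}\sum_{k=1}^n\frac{n-k+1}{k-\frac12}\ge\frac1\pi\Big(\sum_{k=1}^n\frac1{k-\frac12}-1\Big)\ge\frac1\pi\sum_{k=1}^n\frac1k.\tag{7}$$

**Step 2: an ideal sweep.** Let $R,S$ be real or complex $n\times n$ contractions. For $0\preceq P\preceq I$, define
$$X(P)(x,y)=\big((I-P)x+PSy,\ y\big),\qquad Y(P)(x,y)=\big(x,\ (I-P)y+PRx\big).$$
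These maps have norm at most $2$, and they are $2$-Lipschitz as functions of $P$. Let $P_k$ project onto the first $k$ coordinates, and write $X_k=X(P_k)$ and $Y_k=Y(P_k)$. A *sweep* applies the following $2n-1$ moves, from left to right:
$$Y_n,\ X_1,\ Y_{n-1},\ X_2,\ \dots,\ X_{n-1},\ Y_1.$$

Suppose $S=0$ and $R=W$. Coordinate $j$ of $y$ is last overwritten by $Y_j$, and at that moment $x=(I-P_{n-j})x_0$. So the sweep ends with
$$y=W_+x_0.\tag{8}$$

**Step 3: realizing the moves by gradient steps.** Fix an integer $M\ge16$ and a number $0\le\eta\le M^{-2n-1}$. Let $H_x=H_y=H=\operatorname{diag}(h_i)$ with $h_i=M^{-2(i-1)}$. To imitate $X_k$, run $\tau=M^{2k-1}$ steps with $(\alpha,\beta)=(1,\eta)$.

One such step is $X(H)+\eta E$ with $\|E\|\le2$. Also $X(H)^t=X(I-(I-H)^t)$, which has norm at most $2$ for every $t$.

For $i\le k$ we have $(1-h_i)^\tau\le e^{-M}\le1/M$. For $i>k$ we have $1-(1-h_i)^\tau\le\tau h_i\le1/M$. Hence $\|X(H)^\tau-X_k\|\le2/M$. Expanding in powers of $\eta$, and using $\eta\tau\le M^{-2}$,
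$$\|(X(H)+\eta E)^\tau-X(H)^\tau\|\le\sum_{i\ge1}\binom\tau i2^{i+1}(2\eta)^i\le2(e^{4\eta\tau}-1)\le\frac{16}{M^2}\le\frac1M.$$

The same estimates hold for $Y_k$ with $(\alpha,\beta)=(\eta,1)$. So each realized move is within $3/M$ of its ideal version and has norm at most $3$. By telescoping,
$$\text{a product of at most $\ell$ moves is realized with error at most }\ell\,3^\ell/M.\tag{9}$$

**Step 4: parameters.** Suppose $L\ge24$, and choose
$$n=\lfloor(N/20)^{1/3}\rfloor,\qquad M=2^{8n^2}.$$
Then $\log(n+1)\ge(L-5)/3\ge\pi L/12$. In particular $n\ge500$, and (7) gives
$$\|W_+\|\ge L/12.\tag{10}$$
Moreover, $2n\le N$ and $8n^2(2n+1)\le20n^3-1\le N-1$. Therefore
$$2n\le d,\qquad M^{2n+1}\le\min\{\kappa,Q\}.\tag{11}$$

**Step 5: the cascade.** If $L<24$, the scalar cascade with all Hessians, couplings and rates equal to $1$ gives $\Gamma_m\ge1$, which suffices.

Otherwise give every level the Hessian $H$, and take $R_k=W$ and $\eta=0$. This is admissible by (11). By (8) and (9), a realized sweep with $S=0$ sends $(x,0)$ to a state whose second block is $\widetilde Wx$, where $\|\widetilde W-W_+\|\le\delta:=2n9^n/M$.

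Since $W_+$ is symmetric, every matrix on the segment from $W_+$ to $\widetilde W$ has its spectrum in the union of the $n$ closed discs of radius $\delta$ about the eigenvalues of $W_+$. Each connected component of this union has diameter at most $2n\delta\le1$. By continuity of eigenvalues,
$$\rho(\widetilde W)\ge L/12-1\ge L/24.$$

For $k=1,\dots,m-1$ in turn, run a sweep on levels $(k,k+1)$ and then run level $k$ alone at rate $1$ for $s$ steps. All other levels are frozen meanwhile. As $s\to\infty$, the waiting period sets level $k$ equal to its target, which is $0$ by induction. So in the limit each sweep acts as the two-block sweep with $S=0$, and the final $x^m$ tends to $\widetilde W^{m-1}x_0^1$. Hence $\Gamma_m\ge\|\widetilde W^{m-1}\|\ge(L/24)^{m-1}$. □

## Appendix C. Proof of Theorem 7: Critical Coupling

**Part (a): Stability.** At each finite horizon, (4) gives
$$\|Rx\|_*\le c+4L\|R\|\,\|Sy\|_*,\qquad\|Sy\|_*\le c+4L\|S\|\,\|Rx\|_*,$$
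where $c$ does not depend on $T$. Since $16L^2\|R\|\|S\|<1$, both path norms are bounded uniformly in $T$. By (5), so are $V(x)$ and $V(y)$. A sequence of bounded 2-variation is Cauchy, so $z_t$ converges to some $(\bar x,\bar y)$.

Put $u=H_x(\bar x-S\bar y)$. If $u\ne0$, then $\langle u,x_{t+1}-x_t\rangle\le-\frac12\alpha_t\|u\|^2$ for all large $t$. This contradicts convergence when $\sum_t\alpha_t=\infty$. So $\bar x=S\bar y$, and likewise $\bar y=R\bar x$. Since $g<1$, the limit is $0$.

**Part (b): Instability.** The scalar system with $H_x=H_y=\alpha=\beta=1$ and $R=S>1$ diverges exponentially. Hence $g_c\le1$, and we may assume $L\ge24$.

We first work over $\mathbb C$, with $R=S=\lambda W$ and $|\lambda|\le1$. The first move of an ideal sweep overwrites all of $y$. So the sweep ends with $y=\Theta(\lambda)x_0$ for a matrix polynomial $\Theta$. From the first move onward $y=O(\lambda)$, so the feedback into $x$ is $O(\lambda^2)$. By (8),
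$$\Theta(\lambda)=\lambda W_++O(\lambda^2).$$

Let one period consist of a sweep followed by a sweep with the roles of $x$ and $y$ exchanged. The second sweep begins by overwriting $x$, and it ends with $x$ equal to $\Theta(\lambda)$ applied to its initial $y$. So the ideal period matrix is
$$\Psi(\lambda)=\begin{bmatrix}\Theta(\lambda)^2&0\\ *&0\end{bmatrix}.$$

For each $k\ge1$, the function $\lambda^{-2k}\operatorname{tr}\Psi(\lambda)^k$ is therefore a polynomial. Its value at $0$ is $\operatorname{tr}W_+^{2k}\ge\|W_+\|^{2k}$. By the maximum principle, for each $\varepsilon\in(0,1]$ there is a $\lambda$ with $|\lambda|=\varepsilon$ and
$$|\operatorname{tr}\Psi(\lambda)^k|\ge(\varepsilon\|W_+\|)^{2k}.$$

Fix this $\lambda$. Realize the period by gradient steps with $\eta=M^{-2n-1}$, and call the resulting $2n\times2n$ matrix $\widetilde\Psi$. There are at most $4nk$ moves in $k$ periods, so (9) gives
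$$2n\,\rho(\widetilde\Psi)^k\ge|\operatorname{tr}\widetilde\Psi^k|\ge(\varepsilon\|W_+\|)^{2k}-\frac{8n^2k\,81^{nk}}M.\tag{12}$$

Take $n$ and $M$ from Step 4 of Appendix B, and take $k=n$ and $\varepsilon=24/L$. By (10), the right side of (12) is at least $4^n-1>2n$. Hence $\rho(\widetilde\Psi)>1$, and the periodic schedule has an exponentially growing trajectory.

Finally, identify $\mathbb C^n$ with $\mathbb R^{2n}$. The matrix $H$ becomes real symmetric with the same condition number, $M^{2n-2}$. The matrix $\lambda W$ becomes a real matrix of norm at most $\varepsilon$ and rank at most $2n$. The rates take the values $1$ and $M^{-2n-1}$. By (11), Assumption 3 holds, so $g_c\le24/L$.

**Part (c): Dimension alone.** Let $\varepsilon>\pi/(1+\frac12+\dots+\frac1n)$. Since $g_c\le1$, we may assume $\varepsilon\le1$. By (7), $\varepsilon\|W_+\|>1$. Choose $k$ so that the first term on the right of (12) exceeds $2n+1$. Then choose $M$ so that the second term is at most $1$. Again $\rho(\widetilde\Psi)>1$. For the last assertion, note that $1+\frac12+\dots+\frac1{13}>3.18>\pi$. □

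## Appendix D. Proof of Proposition 8: Monotone Ratios

By symmetry, assume that $\omega_t=\alpha_t/\beta_t$ is nonincreasing. Put $a_t=x_t^\top H_x^{-1}x_t$ and $b_t=y_t^\top H_y^{-1}y_t$. Convexity of the square in each eigencoordinate gives
$$a_{t+1}-a_t\le\alpha_t\big(\|Sy_t\|^2-\|x_t\|^2\big),\qquad b_{t+1}-b_t\le\beta_t\big(\|Rx_t\|^2-\|y_t\|^2\big).$$
So $E_t=a_t+\|S\|^2\omega_tb_t$ satisfies
$$E_{t+1}-E_t\le-\alpha_t(1-g^4)\|x_t\|^2.$$
Hence $x_t$ is bounded. Each eigencoordinate of $y_t$ is a convex combination of its initial value and past targets, so $y_t$ is bounded too. With constant rates we get $\sum_t\|x_t\|^2<\infty$. Then $x_t\to0$ and therefore $y_t\to0$, from every initial state. □

## Appendix E. Proof of Theorem 9: Finite-Horizon Error

Apply Theorem 4 with $Q=\infty$, and put $\varepsilon=1/(8L_0)\le1/16$. Since $\|R\|\|S\|\le\varepsilon^2$, rescaling $y$ by a scalar makes both $\|R\|$ and $\|S\|$ at most $\varepsilon$. The rescaling can be chosen with condition number $\max\{1,\|R\|/\varepsilon,\|S\|/\varepsilon\}$. It therefore suffices to prove $\|z_T\|\le3\cdot2^{-\lfloor\nu(T)/900\rfloor}\|z_0\|$ in this case.

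**Uniform bound.** Put $\omega=(\|Sy\|_*^2+\|Rx\|_*^2)^{1/2}$. By (4), $\omega\le\frac12(\|z_0\|+\omega)$, so $\omega\le\|z_0\|$. By (5), $\|z_t\|\le3\|z_0\|$. The argument applies from any starting time, so
$$\|z_t\|\le3\|z_s\|\qquad(s\le t).\tag{13}$$

**Decay.** Let $0=t_0<\dots<t_{900}$ delimit consecutive epochs. Write the joint target $w=(Sy,Rx)$ in eigencoordinates of $H_x\oplus H_y$, and put
$$o_k^2=\sum_j\ \max_{t_{k-1}\le t\le t_k}\big|w_t^{(j)}-w_{t_{k-1}}^{(j)}\big|^2.$$
Lemma 10, applied to each block, gives $\sum_ko_k^2\le4\omega^2\le4\|z_0\|^2$.

Each coordinate of $z_{t_k}$ is a convex combination of its value at $t_{k-1}$ and its targets during the epoch. The weight on the former is at most $1/e$. Since $\|w_t\|\le\varepsilon\|z_t\|$,
$$\|z_{t_k}\|\le e^{-1}\|z_{t_{k-1}}\|+\|w_{t_{k-1}}\|+o_k\le\tfrac12\|z_{t_{k-1}}\|+o_k.$$
So $Z=(\sum_{k=1}^{900}\|z_{t_k}\|^2)^{1/2}$ satisfies $Z\le\frac12(\|z_0\|+Z)+2\|z_0\|$, which gives $Z\le5\|z_0\|$. By (13),
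$$900\,\|z_{t_{900}}\|^2\le9Z^2\le225\,\|z_0\|^2.$$
Thus every group of $900$ epochs halves the norm. Iterate this, and use (13) for the remaining time. □

## Appendix F. Auxiliary Lemmas

Throughout, $\mathcal F$ is the filter (6) under Assumption 3. Let $e_j$ be an orthonormal eigenbasis of $H$ with eigenvalues $h_j$. Write $w^{(j)}=\langle e_j,w\rangle$ and $\mathcal V(w)=(\sum_jV(w^{(j)})^2)^{1/2}$.

**Lemma 10 (Coordinatewise variation)** *Every path satisfies $\|w\|_\infty\le V(w)\le\mathcal V(w)\le2\|w\|_*$ and $\mathcal V(\mathcal Fw)\le\mathcal V(w)$.*

**Proof** The first two inequalities follow from the definitions. For the third, put $\chi(a)=a|a|$. For real $a,b$,
$$\tfrac12(a-b)^2\le|\chi(a)-\chi(b)|\le(|a|+|b|)\,|a-b|.$$
A scalar path $u$ therefore satisfies
$$V(u)^2\le2\sum_t|\chi(u_t)-\chi(u_{t-1})|\le2\sum_t(|u_t|+|u_{t-1}|)\,|\Delta u_t|.$$
Sum this over the coordinates. Cauchy–Schwarz in $j$ and Hölder in $t$ give
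$$\mathcal V(w)^2\le2\sum_t(\|w_t\|+\|w_{t-1}\|)\,\|\Delta w_t\|\le4[w]^2.$$
Since $\mathcal V$ is subadditive, $\mathcal V(w)\le2\|w\|_*$.

For the last claim, fix $j$ and mark each time $s\ge0$ independently with probability $\alpha_sh_j\in[0,1]$. Let $\sigma(t)$ be the last marked time strictly before $t$, or $-1$ if there is none. Then (6) says that $(\mathcal Fw)_t^{(j)}=\mathbb E\,w^{(j)}_{\sigma(t)}$. The map $\sigma$ is nondecreasing, so $V(w^{(j)}\circ\sigma)\le V(w^{(j)})$. Convexity of $V$ completes the proof. ■

**Lemma 11 (Square-root bounds)** *If $\|U\|\le1$ and $\operatorname{rank}U\le d$, then, whenever the dimensions match,*
$$\|\mathcal FUw\|_r\le2\sqrt N\,\|w\|_r,\qquad\|\Delta(U\mathcal Fw)\|_{r'}\le2\sqrt N\,\|\Delta w\|_{r'}.$$

**Proof** We prove the first inequality in three cases, and then deduce the second by duality.

*Case $r=\infty$, $N=d$.* Coordinate $j$ of $\mathcal FUw$ is bounded by $\|U^\top e_j\|\,\|w\|_\infty$, and $\sum_j\|U^\top e_j\|^2\le d$.

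In the other two cases the rank is not needed, so we may take $U=I$. Write $v=\mathcal Fw$.

*Case $r=\infty$, $N=1+\log_2\kappa$.* Split the spectrum of $H$ into at most $N$ bands of the form $[h,2h)$. The component $\hat v$ of $v$ in one band satisfies
$$\|\hat v_{t+1}\|\le(1-\alpha_th)\|\hat v_t\|+2\alpha_th\|w\|_\infty.$$
By induction $\|\hat v_t\|\le2\|w\|_\infty$. Sum the squares over the bands.

*Case $r=2N$, $N=1+\log_2Q$.* Put $\pi_j(s,t)=\prod_{s<i<t}(1-\alpha_ih_j)$. The value $v_t^{(j)}$ is a combination of the $w_s^{(j)}$, $s<t$, with nonnegative weights $\alpha_sh_j\pi_j(s,t)$ whose sum is at most $1$. For any nonnegative sequence $\phi$, Jensen's inequality gives
$$\sum_t\alpha_t\phi_t\|v_t\|^2\le\sum_s\alpha_s\sum_j(w_s^{(j)})^2\sum_{t\ge s}\alpha_th_j\pi_j(s,t)\phi_t.$$

For $t\ge s$ the kernel $h_j\pi_j(s,t)$ is nonincreasing in $t$. Its total mass with weights $\alpha_t$ is at most $2$, because the term $t=s$ is at most $1$ and the rest telescopes to at most $1$. The innermost sum is therefore at most $2\phi_s^*$, where
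$$\phi_s^*=\max_{u\ge s}\frac{\sum_{t=s}^u\alpha_t\phi_t}{\sum_{t=s}^u\alpha_t}.$$

We use the one-sided maximal theorem of Hardy and Littlewood (1930). It says that for $\varphi\ge0$ on $\mathbb R$ and $1<\sigma\le\infty$, the function $\varphi^+(\tau)=\sup_{u>0}u^{-1}\int_\tau^{\tau+u}\varphi$ satisfies $\|\varphi^+\|_{L^\sigma}\le\sigma'\|\varphi\|_{L^\sigma}$.

Let $\varphi$ take the values $\phi_t$ on consecutive cells of lengths $\alpha_t$. If $\tau$ is interior to cell $s$, each average in the definition of $\phi_s^*$ is a convex combination of $\phi_s$ and an average starting at $\tau$. Both are at most $\varphi^+(\tau)$, so $\phi_s^*\le\varphi^+(\tau)$. Hence $\phi\mapsto\phi^*$ has norm at most $\sigma'$ on $\ell^\sigma$ with weights $\alpha_t$.

Take $\sigma'=N$. Hölder's inequality and duality give
$$\Big(\sum_t\alpha_t\|v_t\|^{2N}\Big)^{1/N}\le2N\Big(\sum_t\alpha_t\|w_t\|^{2N}\Big)^{1/N}.$$
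Removing the weights gives $\|v\|_r\le\sqrt{2N}\,Q^{1/(2N)}\|w\|_r\le2\sqrt N\|w\|_r$.

*Duality.* Let $v=\mathcal Fw$ and $u=w-v$. Then
$$u_0=\Delta w_0,\qquad u_{t+1}=(I-\alpha_tH)u_t+\Delta w_{t+1},\qquad\Delta v_{t+1}=\alpha_tHu_t.$$
Given a vector-valued path $\phi$, define
$$\psi_T=0,\qquad\psi_t=(I-\alpha_tH)\psi_{t+1}+\alpha_tHU^\top\phi_{t+1}.$$
Telescoping $\langle\psi_t,u_t\rangle$ gives
$$\sum_t\langle\phi_t,U\Delta v_t\rangle=\sum_t\langle\psi_t,\Delta w_t\rangle.$$
Read backward in time, $\psi$ is the filter with the reversed schedule applied to $U^\top\phi$. The reversed schedule also satisfies Assumption 3, so the first inequality gives $\|\psi\|_r\le2\sqrt N\|\phi\|_r$. Taking the supremum over $\|\phi\|_r\le1$ proves the second inequality. ■

**Lemma 12 (Approximation at one scale)** *Let $V(v)\le1$ and $s>0$. There is a path $b$ with $\|v-b\|_r\le\sqrt2\,s$ and $\|\Delta b\|_{r'}\le1/s$.*

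**Proof** For $r=\infty$, put $b_t=v_t$ if $\|v_t-b_{t-1}\|>s$, and $b_t=b_{t-1}$ otherwise. Then $\|v-b\|_\infty\le s$. The jumps of $b$ are increments of $v$ over nonoverlapping intervals, and each has norm greater than $s$. Their squared norms sum to at most $1$, so their norms sum to at most $1/s$.

Now let $2\le r<\infty$. For an integer interval $[i,j]\subset[-1,T]$, let $o$ be the diameter of $\{v_i,\dots,v_j\}$. Call the interval *heavy* if $(j-i)o^r>s^ro^2$. Starting at $-1$, repeatedly take the shortest heavy interval that begins at the previous endpoint. This leaves a final interval, possibly a single point, that is not heavy. The diameters of all these intervals satisfy $\sum o^2\le V(v)^2\le1$.

On a chosen heavy interval $[i,j]$, put $\ell=\lceil s^ro^{2-r}\rceil$, so that $1\le\ell\le j-i$. Let $b$ equal $v_i$ on $[i,j-\ell]$, and let it move linearly to $v_j$ over the last $\ell$ steps. Then
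$$\sum_{i<t\le j}\|\Delta b_t\|^{r'}\le o^{r'}\ell^{1-r'}\le o^{r'}(s^ro^{2-r})^{1-r'}=s^{-r'}o^2.$$

Since $[i,j-1]$ is not heavy, the times $i<t\le j-\ell$ contribute at most $s^ro^2$ to $\sum_t\|v_t-b_t\|^r$. The $\ell-1$ interior points of the ramp contribute at most $(\ell-1)o^r\le s^ro^2$. The error at $j$ is zero.

On the final interval keep $b$ constant, which contributes at most $s^ro^2$. Summing over all intervals gives $\|v-b\|_r^r\le2s^r$ and $\|\Delta b\|_{r'}^{r'}\le s^{-r'}$. ■

**Lemma 13 (Logarithmic interpolation)** *If $V(v)\le1$ and $[v]^2\le N$, then $\|v\|_*\le2L$.*

**Proof** Assume $v\ne0$. Put $k=\lfloor L/2\rfloor\ge1$, so that $e^{2k}\ge N$. Put $s_i=e^{-2i}\|v\|_r$ for $0\le i\le k$. Let $b^0=0$ and $b^k=v$. For $0<i<k$, take $b^i$ from Lemma 12 at scale $s_i$. Then for every $0\le i\le k$,
$$\|v-b^i\|_r\le\sqrt2\,s_i,\qquad\|\Delta b^i\|_{r'}\le1/s_i.$$
For $i=k$, the second bound holds because $\|\Delta v\|_{r'}\le N/\|v\|_r\le1/s_k$. Consequently
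$$[b^i-b^{i-1}]^2\le\sqrt2\,(s_i+s_{i-1})\Big(\frac1{s_i}+\frac1{s_{i-1}}\Big)=\sqrt2\,(2+e^2+e^{-2})<16.$$
These $k$ differences sum to $v$, so $\|v\|_*\le4k\le2L$. ■
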